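# Timing or Shape? Sharp Lower Bounds for the Group Warp in Two-level Functional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-effects registration models give each group of curves its own template and its own fixed warp, and add Gaussian subject warps of size $\sigma$. The identifiability theorem of Tang, Zeng, Shi and Kim (2020) sets the fixed warp to zero. We remove this restriction for templates that are simple arcs, and determine how many curves are needed to learn the fixed warp as $\sigma\to0$.

For smooth, uniformly nondegenerate classes and dense sampling, consistent estimation from $N$ curves is possible exactly when $N\sigma^p\to\infty$. For planar curves, $p=4$ if the warp covariance is known and $p=8$ if it is not. For scalar curves with unknown warp and amplitude covariances and a strictly monotone, strictly convex or concave template, $p=12$ if the warp covariance is bounded away from rank one, and $p=16$ if rank one is allowed. For $p=8$ and $12$, the minimax risk has order $\min\{1,(N\sigma^p)^{-1/2}\}$ when $N$ is at most a fixed power of $1/\sigma$ and the smoothness is high enough. In the class with $p=16$, no uniform root-$N$ bound holds with a constant polynomial in $1/\sigma$.

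## 1 Introduction

Two groups of curves can differ in what happens or in when it happens. Raket et al. (2016) modelled both possibilities at once, using a group-specific template, a group-specific fixed warp, Gaussian random warps and a Gaussian amplitude effect. Related multivariate models appear in Olsen et al. (2018) and Zeng et al. (2019). Tang et al. (2020) took this model as the first level of a classifier for planar hyoid bone trajectories. Their warp for subject $i$ of group $k$ is
$$g_{ki}(t)=t+w_k(t)+w_{ki}(t).$$

The theory for $w_k$, however, has a gap. Theorem 1 of Tang et al. obtains identifiability from $\mathrm E g=\mathrm{Id}$, which means $w_k=0$. Their Theorem 4 gives root-$N$ normality for a parameter containing $w_k$, but assumes uniqueness, consistency and nonsingular information. These assumptions matter. Without random warps, any change of $w_k$ can be undone by reparametrizing the template.

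Other work does not close the gap. Fu and Heckman (2019) and Chakraborty and Panaretos (2021) also centre the warps, and the lower bounds of Bigot and Gadat (2010) concern the template under random shifts. We know of no earlier minimax bound for the fixed warp in this model.

We show that the random warps identify the fixed warp, and we measure how weak this identification is. Depending on what else is unknown, the information first appears in cumulants of order two, three, four or five. This gives sample complexities $\sigma^{-4}$, $\sigma^{-8}$, $\sigma^{-12}$ and $\sigma^{-16}$ over the four classes of Sect. 2.1. The first three lower bounds hold near every regular point of their class. The fourth comes from the template $(1+u)^{5/6}$. A second example, $(1+u)^{1/2}$, forces an error that decreases no faster than $N^{-1/6}$ throughout the range where $N$ is polynomial in $1/\sigma$.

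Several ideas used here are borrowed. Choosing a scale by normality is due to Box and Cox (1964), and Bickel and Doksum (1981) studied its small-variance limit. Identification through non-normality under unknown Gaussian noise goes back to Reiersøl (1950). Lemma 2 adapts the moment bound of Bandeira et al. (2017); Balanov et al. (2026) study the link between moment order and sample complexity in general. Pairing parameters across an extremum of a moment is also used for Gaussian mixtures in arXiv:2612.46005. Slow rates under singular information are discussed by Rotnitzky et al. (2000). Our contribution is to construct the indistinguishable registration models and to prove that no further cumulant can be matched.

Sect. 2.1 specifies the model, Sect. 2.2 defines an estimator and Sect. 2.3 states the results. Sect. 3 discusses their limits. All proofs are in the appendix.

## 2 The registration model with a group warp

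### 2.1 Model specification

We consider one group and drop the index $k$. For $i=1,\dots,N$ and $t=1/n,2/n,\dots,1$, we observe
$$x_i(t)=\tau\big(m(t)+\sigma W_i(t)\big)+r_i(t)+\epsilon_i(t).\tag{1}$$
The template is $\tau:\mathbb R\to\mathbb R^d$, with $d=1$ or $2$. The target is $m(t)=t+w(t)$, normalized by $m(0)=0$ and $m(1)=1$.

The process $W_i$ is centred Gaussian with covariance $H$. The coordinates of $r_i$ are independent centred Gaussian processes with covariance $S$. The errors are i.i.d. centred Gaussian over times and coordinates. All these terms are independent. Here $\sigma$ denotes the size of the subject warps, and it is treated as given.

Write $\theta=(\tau,m,H)$. Let $\rho$ be the correlation function of $W$, and put $\lambda(t)=\partial_1\partial_2\rho(t,t)$. This is the variance of the derivative of the standardized warp, so $\lambda\equiv0$ exactly when $H$ has rank one. Fix an integer $\beta\ge10$ and a constant $L$. We use the following conditions.

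- **(S1)** The $C^\beta$ norms of $\tau$, $m$ and $H$ are at most $L$. Also $m'\ge1/L$ and $H(t,t)\ge1/L$.
- **(S2)** $d=2$, and $|\tau_1'\tau_2'|+|\det(\tau',\tau'')|\ge1/L$ on $[0,1]$.
- **(S3)** $d=1$, and $|\tau'|\ge1/L$, $|\tau''|\ge1/L$ on $[0,1]$.
- **(S4)** $\max_t\lambda(t)\ge1/L$.

Condition (S2) allows loops and inflections. It excludes stops, and points of zero curvature whose tangent is parallel to an axis. We index four classes by their exponents.

| Class | Conditions | Description |
|---|---|---|
| $\Theta_4$ | (S1), (S2), $H=H_0$ | planar, known warp covariance |
| $\Theta_8$ | (S1), (S2) | planar |
| $\Theta_{12}$ | (S1), (S3), (S4) | scalar, warps away from rank one |
| $\Theta_{16}$ | (S1), (S3) | scalar |

Here $H_0$ is a given $C^\infty$ covariance with positive diagonal. The minimax risk is
$$\mathcal R(\Theta)=\inf_{\hat m}\,\sup\ \mathrm E\|\hat m-m\|_\infty .$$
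The supremum runs over $\theta\in\Theta$, all $S$ with $S(t,t)\le L$, and all error variances at most $L$.

A point of $\Theta_p$ is *regular* if $\tau$, $m$ and $H$ have bounded derivatives of every order and the inequalities defining $\Theta_p$ are strict. Let $\chi$ be a smooth function equal to $1$ on $[1/2,4]$ and supported in $[1/4,5]$. Define $\theta^{[\alpha]}$ by
$$\tau(u)=(1+u)^\alpha\chi(1+u),\qquad m(t)=t,\qquad W(t)=(1+t)Z,\quad Z\sim N(0,1).$$
This is a power law observed at a random speed. We take $L$ large enough that each class has a regular point, and that $\theta^{[1/2]}$ and $\theta^{[5/6]}$ are regular in $\Theta_{16}$. Constants $C$ and $\sigma_0>0$ never depend on $N$, $n$, $\sigma$ or the perturbation size $\delta$.

### 2.2 Estimation procedure

Put $X(t)=\tau(m(t)+\sigma W(t))$, and let $\kappa_j(t_1,\dots,t_j)$ be its joint cumulant of order $j$. Choose a strip $\Omega=\{|s-t|\le\ell_0\}\subset[0,1]^2$ on which $\rho\ge1/2$ whenever (S1) holds. For $\Theta_p$, put $J=1+p/4$, and *retain* those of the following functions that have order at most $J$.

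- If $d=2$: the mean, the off-diagonal entry of $\kappa_2(t,t)$, and $\kappa_3(t,t,t)$.
- If $d=1$: the mean, and all two-point functions $\kappa_j(s,\dots,s,t,\dots,t)$ on $\Omega$ with $j\ge3$.

Neither $r_i$ nor $\epsilon_i$ affects a retained cumulant. Estimate each by the sample cumulant at the nearest grid points.

Let $\|\cdot\|_*$ be the $L^1$ norm for functions on $[0,1]$. For functions on $\Omega$, let it be the $L^1(\Omega)$ norm plus the $L^1$ norm on the diagonal. Let $D$ be the sum of the $\|\cdot\|_*$ distances between retained cumulants.

Choose $\hat\theta\in\Theta_p$ whose distance $D$ from the sample cumulants is within $N^{-1/2}$ of the infimum. Selecting from a countable $D$-dense set makes the choice measurable. The estimator $\hat m$ is the second component of $\hat\theta$.

### 2.3 Theoretical properties

Call $\tau$ a *simple arc* if it extends to a continuous injection of $[-\infty,\infty]$ into $\mathbb R^d$.

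**Theorem 1 (Identifiability).** *Fix $\sigma>0$. Among models whose template is a simple arc and whose $H$ is nonzero, the law of the process $X+r$ on $[0,1]$ determines $\tau$, $m$, $H$ and $S$.*

For these templates, the centring condition can therefore be dropped. The next theorem gives the cost of dropping it.

**Theorem 2 (Lower bounds).** *For $p\in\{4,8,12\}$, let $\theta_0$ be any regular point of $\Theta_p$. For $p=16$, let $\theta_0=\theta^{[5/6]}$. Let $\mathcal U$ be any $C^\beta$-neighbourhood of $\theta_0$ in $\Theta_p$. Then, for all $N$, $n$ and $\sigma\le\sigma_0$,*
$$\mathcal R(\mathcal U)\ge C^{-1}\min\{1,(N\sigma^p)^{-1/2}\}.$$
*The bound also holds for complete curves observed without measurement error. For $p=4,8$, it holds when $S$ is a known Matérn covariance.*

Thus denser sampling of each curve cannot remove the difficulty. For two groups, the bound has the following meaning.

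**Corollary 1.** *Let $\theta$ be a regular point of $\Theta_8$, let $S$ be a known Matérn covariance, and let $\delta$ and $\sigma$ be small. There are a parameter $\tilde\theta$ and a known control group with these properties.*

1. *Under $\theta$, patients share the template of the controls, and the fixed warps differ by at least $\delta/C$ in supremum norm.*
2. *Under $\tilde\theta$, patients share the fixed warp of the controls, and the templates differ by at least $\delta/C$ in supremum norm.*
3. *Every test between $\theta$ and $\tilde\theta$ based on $N$ patients has error probabilities summing to at least $1-C\delta\sigma^4\sqrt N$.*

All four exponents in Theorem 2 are exact.

**Theorem 3 (Thresholds).** *Let $p\in\{4,8,12,16\}$, $\sigma\to0$ and $n\ge\sqrt N$. Then $\mathcal R(\Theta_p)\to0$ if and only if $N\sigma^p\to\infty$. In that case $\hat m$ is uniformly consistent.*

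**Theorem 4 (Rates).** *Let $p\in\{8,12\}$ and $A>0$, and let $\beta$ be large enough in terms of $A$. If $\sigma\le\sigma_0$, $N\le\sigma^{-A}$ and $n\ge\sqrt N$, then*
$$\mathcal R(\Theta_p)\asymp\min\{1,(N\sigma^p)^{-1/2}\},$$
*and $\hat m$ attains this order.*

For planar curves with unknown $H$, halving the subject-level timing variation therefore multiplies the order of the required sample size by $256$. Theorem 4 does not extend to $p=16$.

**Theorem 5 (Failure of the root-$N$ rate).** *Let $A>0$, and let $\mathcal U$ be any $C^\beta$-neighbourhood of $\theta^{[1/2]}$ in $\Theta_{16}$. For all $n$, $\sigma\le\sigma_0$ and $N\le\sigma^{-A}$,*
$$\mathcal R(\mathcal U)\ge C^{-1}\min\{1,(N\sigma^8)^{-1/6}\}.$$

Since $A$ is arbitrary, no bound $\mathcal R(\Theta_{16})\le C\sigma^{-B}N^{-1/2}$ holds, whatever the value of $B$.

## 3 Discussion

In model (1), the mean warp cannot be normalized away, because a nonlinear change of time destroys the Gaussian law of the warps. For small warps, the data carry very little evidence of such a change. Corollary 1 shows that a fitted model may then report a timing difference where a shape difference explains the data equally well.

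Our results treat $\tau$ as an unknown smooth function. They do not contradict Theorem 4 of Tang et al., which fixes a finite basis and assumes nonsingular information. A fixed basis can supply information about $w$ merely because it is not closed under reparametrization. The lower bounds with $p\ge8$ require an unstructured $H$, and those with $p\ge12$ also require an unstructured $S$.

Some questions remain open. We have no upper bound for fixed $\sigma$, and we have not found the exact rate on $\Theta_{16}$ above its threshold. Our estimator shows that the bounds are attainable, but we have not studied its computation.

## Appendix: Technical proofs

**Proof of Theorem 1.** Suppose two models give the same law, and mark the second by tildes. Let $\xi$ be a finite linear combination of point evaluations. Since $\tau$ is bounded,
$$z^{-2}\log\mathrm Ee^{z\xi(X+r)}\to\tfrac12\operatorname{Var}\xi(r)\qquad(z\to\infty).$$
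Hence $S=\tilde S$. Dividing characteristic functions shows that $X$ and $\tilde X$ have the same law.

Take $t$ with $H(t,t)>0$. The support of $X(t)$ is the whole arc, so the two arcs coincide. Therefore $\phi=\tilde\tau^{-1}\circ\tau$ is a homeomorphism of $\mathbb R$, and $\phi(m+\sigma W)$ has the law of $\tilde m+\sigma\tilde W$.

A monotone map between nondegenerate normal laws is affine, as one sees by comparing quantiles. Taking means gives $\tilde m=\phi\circ m$. The end conditions force $\phi=\mathrm{Id}$, and the claim follows. ∎

We next prove five lemmas. Throughout, $f=\tau\circ m$, and $\Delta$ denotes the difference between a quantity under $\theta$ and under $\tilde\theta$.

The lower bounds are proved in the following *smooth setting*. We have $W=\omega W_0$, where $W_0$ is a fixed Gaussian process with $C^\infty$ covariance and $\omega$ is deterministic. The functions $\tau,m,\omega$ may depend on $\sigma$ and $\delta$, but they are bounded in every $C^l$ norm and $m'$ is bounded below. In this setting, $O(\cdot)$ for functions refers to every $C^l$ norm.

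Put $T_1=f$. For $j\ge2$, put
$$T_j(t_1,\dots,t_j)=\sum_{\mathcal T}\ \bigotimes_{v=1}^j\tau^{(\deg v)}(m(t_v))\prod_{uv\in\mathcal T}H(t_u,t_v),$$
where $\mathcal T$ runs over the trees on $\{1,\dots,j\}$.

**Lemma 1.** *If $M\ge j$ and $\tau$ is bounded in $C^{2M}$, then*
$$\kappa_j=\sigma^{2j-2}T_j+\sum_{i=j}^{M-1}\sigma^{2i}P_{j,i}+\sigma^{2M}R_{j,M},\qquad |R_{j,M}|\le C.$$
*Each $P_{j,i}$ is a fixed polynomial in the $H(t_u,t_v)$ and the $\tau^{(l)}(m(t_v))$ with $l\le2i$.*

*In the smooth setting, an $O(\delta)$ change of $(\tau,m,\omega)$ changes $T_j$, $P_{j,i}$ and $R_{j,M}$ by $O(\delta)$. If $(\tau,m,\omega)$ depends on a further parameter with all derivatives bounded, so do these functions.*

*Proof.* For fixed $\theta$, the cumulant is an even function of $\sigma$. Its Taylor coefficient of order $2i$ is
$$\sum_{l_1+\dots+l_j=2i}\ \bigotimes_v\frac{\tau^{(l_v)}(m(t_v))}{l_v!}\ \operatorname{cum}\big(W(t_1)^{l_1},\dots,W(t_j)^{l_j}\big).$$
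The Gaussian diagram formula (Peccati and Taqqu, 2011) writes the last cumulant as a sum of products of covariances. The sum is over the pairings of the $2i$ factors that connect $\{1,\dots,j\}$. Connectedness requires $i\ge j-1$. When $i=j-1$ the graph is a tree, and each tree arises from $\prod_v l_v!$ pairings.

The integral remainder involves only sums of products of expectations of the form
$$\mathrm E\bigotimes_v\tau^{(l_v)}\big(m(t_v)+u\sigma W(t_v)\big)W(t_v)^{l_v},\qquad0\le u\le1,$$
and these are bounded. In the smooth setting, each $\|W_0\|_{C^l}$ has all moments. The remaining claims follow by differentiating under the expectation and applying the mean value theorem. ∎

**Lemma 2.** *Let $r^0$ be a centred Gaussian process with Cameron–Martin space $\mathcal H$. Let $U,\tilde U$ be random elements of $\mathcal H$, independent of $r^0$, such that*
$$\|U\|,\|\tilde U\|\le\sigma\Lambda,\qquad\|U-\tilde U\|\le\delta\Lambda,$$
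*where every moment of $\Lambda$ is bounded. For fixed $M$ and small $\sigma$,*
$$\mathrm{KL}(\tilde U+r^0\,\|\,U+r^0)\le C\sum_{j\le M}\|\kappa_j(U)-\kappa_j(\tilde U)\|_{\mathcal H^{\otimes j}}^2+C\delta^2\sigma^{2M}.$$

*Proof.* Split both laws according to the event $\mathcal G=\{\sigma\Lambda\le1\}$, which has probability at least $1/2$. By convexity of KL and the Cameron–Martin formula, the complement contributes at most
$$\tfrac12\mathrm E\|U-\tilde U\|^21_{\mathcal G^c}\le C\delta^2\sigma^{2M}.$$

Now condition on $\mathcal G$, and subtract $\mathrm E_{\mathcal G}U$ from both elements. Call the results $V$ and $\tilde V$; their norms are at most $2$. With respect to the law of $r^0$, the density of $V+r^0$ is $\mathrm E_{\mathcal G}\exp(\langle V,x\rangle-\|V\|^2/2)$. By Jensen's inequality it is at least $e^{-2}$.

The Cameron–Martin densities of two shifts $v,v'$ have inner product $e^{\langle v,v'\rangle}$. Bounding KL by $\chi^2$ and expanding this exponential, we find that the conditional divergence is at most
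$$e^2\sum_{j\ge1}\frac1{j!}\big\|\mathrm E_{\mathcal G}V^{\otimes j}-\mathrm E_{\mathcal G}\tilde V^{\otimes j}\big\|^2.$$
For $j>M$, telescoping bounds the norm by $Cj2^j\delta\sigma^M$. For $j\le M$, undoing the centring and the conditioning bounds it by
$$C\sum_{i\le j}\|\mathrm EU^{\otimes i}-\mathrm E\tilde U^{\otimes i}\|+C\delta\sigma^M.$$
Moments are polynomials in the cumulants, which are bounded. This completes the proof. ∎

**Lemma 3.** *Put $j_0=2$ if $d=2$ and $j_0=3$ if $d=1$. In the smooth setting, suppose that $(\tau,m,\omega)$ and $(\tilde\tau,\tilde m,\tilde\omega)$ differ by $O(\delta)$. Suppose that, for a fixed $M\ge1$,*
$$\Delta\kappa_1=O(\eta_1),\qquad\Delta\kappa_j=O(\eta)\quad(j_0\le j\le M),$$
*where $\eta\ge\delta\sigma^M$ and $\eta_1\le\min\{\delta,\eta\sigma^{2-2j_0}\}$.*

*Then, for small $\sigma$, one can change $\tilde\tau$ by $O(\eta_1)$ and choose amplitude covariances so that the divergence for one complete curve is at most $C\eta^2$. If $d=2$, both covariances may equal a given Matérn covariance. If $N\eta^2\le1$, every estimator has risk at least $\|\Delta m\|_\infty/C$ under one of the two models.*

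*Proof.* *Means.* Let $\mathcal E$ be a linear extension operator from $[0,1]$ to $\mathbb R$ that is bounded in every $C^l$ norm (Seeley, 1964). Add $\mathcal E((\kappa_1-\tilde\kappa_1)\circ\tilde m^{-1})$ to $\tilde\tau$. The mean is linear in the template, so by Lemma 1 the new difference of means is $O(\eta_1\sigma^2)$.

After $M$ repetitions the difference is $O(\delta\sigma^M)$. The total change in $\tilde\tau$ is $O(\eta_1)$. It alters $\tilde\kappa_j$ by $O(\eta_1\sigma^{2j-2})$, which is $O(\eta)$ for $j\ge j_0$.

*Covariances.* Let the coordinates of $r^0$ be independent with a Matérn covariance $S_0$. Then $\mathcal H$ is a Sobolev space of finite order, so the $\mathcal H^{\otimes j}$ norm is dominated by some $C^l$ norm. If $d=2$, put $U=X-\kappa_1$ and $\tilde U=\tilde X-\kappa_1$.

If $d=1$, take an independent centred Gaussian pair $(\tilde Y,Y)$ with the joint covariance of $(X,\tilde X)$. Put
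$$U=X-\kappa_1+Y,\qquad\tilde U=\tilde X-\kappa_1+\tilde Y.$$
Both elements have covariance $\kappa_2+\tilde\kappa_2$, and no other cumulant is affected. This amounts to taking $S=S_0+\tilde\kappa_2$ and $\tilde S=S_0+\kappa_2$. These are admissible for small $\sigma$ if we choose $S_0(t,t)<L$.

*Divergence.* Both $\|X-f\|_{C^l}/\sigma$ and $\|\Delta X\|_{C^l}/\delta$ are bounded by polynomials in $\|W_0\|_{C^l}$, and likewise for $\tilde X$. Gaussian norms have moments controlled by their second moments. So Lemma 2 applies and gives the bound $C\eta^2$.

Sampling and adding errors cannot increase the divergence. The two-point inequality (Tsybakov, 2009, Theorem 2.2) bounds the larger of the two risks below by $\frac18\|\Delta m\|_\infty e^{-CN\eta^2}$. ∎

**Cumulant identities.** The upper bounds require us to recover $m$ from the retained $T_j$. Put $q=m''/m'$. Then
$$m(t)=\int_0^te^{\int_0^uq}\,du\Big/\int_0^1e^{\int_0^uq}\,du,\qquad\text{so}\quad\|\Delta m\|_{C^1}\le C\|\Delta q\|_{L^1}.\tag{2}$$

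Let $d=2$. Put $h=H(t,t)/m'^2$ and $f'^\perp=(-f_2',f_1')$. We have $\tau'(m)=f'/m'$ and $\tau''(m)=(f''-qf')/m'^2$. Hence, on the diagonal,
$$\begin{aligned}T_2^{12}&=f_1'f_2'\,h,\\ \langle T_3,f'\otimes f'\otimes f'^\perp\rangle&=h^2|f'|^4\det(f',f''),\\ \langle T_3,f'^{\otimes3}\rangle&=3h^2|f'|^4\big(f'\cdot f''-q|f'|^2\big).\end{aligned}\tag{3}$$

Now let $d=1$. Define $\mathsf D=(1/f')\,d/dt$ and
$$a=\tau'(m)H(t,t)^{1/2},\quad k_j=\frac{\tau^{(j)}(m)}{\tau'(m)^j},\quad k=k_2,\quad c=ak,\quad c_3=a^2k_3,\quad\gamma=\frac{c'}c.$$
The functions $a,k,c,f'$ are bounded away from zero. Differentiation gives $k_{j+1}=\mathsf Dk_j+jkk_j$ and
$$q=f''/f'-kf'.\tag{4}$$
There are $3$ trees on three vertices. On four vertices there are $12$ paths and $4$ stars. On five there are $60$ paths, $5$ stars and $60$ other trees. Thus, on the diagonal,
$$T_3=3a^4k,\qquad T_4=4a^6(5k^2+\mathsf Dk),\qquad T_5=5a^8(42k^3+19k\,\mathsf Dk+\mathsf D^2k).\tag{5}$$

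More generally, let $Y=\psi(\sigma\mathbf Z)$ with $\mathbf Z\sim N(0,\Sigma)$. Write $T_j[Y]$ for the coefficient of $\sigma^{2j-2}$ in its $j$th cumulant. With $v=\Sigma\nabla\psi(0)$ and $z=\nabla^2\psi(0)v$, the same count gives
$$T_3[Y]=3v^{\mathsf T}z,\qquad T_4[Y]=12z^{\mathsf T}\Sigma z+4\nabla^3\psi(0)(v,v,v).\tag{6}$$

We use subscripts for times and write $\rho=\rho(s,t)$. Then
$$T_3(s,s,t)=a_s^2a_t(2c_s\rho+c_t\rho^2),\tag{7}$$
$$T_4\big[X(t)-\rho a_ta_s^{-1}X(s)\big]-(1-\rho^2)^3\,T_4[X(t)]=12a_t^4c_t^2\rho^2(1-\rho^2)^2.\tag{8}$$
Identity (7) is the tree formula. For (8), apply (6) to the standardized pair $(W(s),W(t))$, for which $v=a_t(0,1-\rho^2)$.

Finally, take $Y=\xi X(t)+X'(t)$ with $\xi\in\mathbb R$, and put $\zeta=\xi+a'/a$. The standardized warp and its derivative at $t$ are independent, with variances $1$ and $\lambda$. Up to a constant and terms of order four,
$$\psi(x,y)/a=\zeta x+y+\tfrac12(c\zeta+c')x^2+cxy+\tfrac16(c_3\zeta+c_3')x^3+\tfrac12c_3x^2y.$$
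For $\psi/a$ we have $v=(\zeta,\lambda)$ and $z=c(\zeta^2+\gamma\zeta+\lambda,\ \zeta)$. With $Q=3+c_3/c^2$, formula (6) becomes
$$T_3[Y]=3a^3c\,\zeta(\zeta^2+\gamma\zeta+2\lambda),\tag{9}$$
$$T_4[Y]=4a^4c^2\big\{Q\zeta^2(\zeta^2+3\lambda)+(Q'+2\gamma Q)\zeta^3+3(\gamma\zeta+\lambda)^2\big\}.\tag{10}$$
Moreover,
$$T_j[u\xi X(t)+X(t+u)-X(t)]=u^jT_j[Y]+o(u^j).$$
So the coefficients of $T_j[Y]$ in $\xi$ are fixed linear combinations of derivatives, of order at most $j$, of the retained two-point functions.

**Lemma 4.** *Let $\theta,\tilde\theta$ lie in the $C^{\beta-1}$-closure of $\Theta_p$, with templates restricted to $[0,1]$. If their retained $T_j$ agree, then $m=\tilde m$. If $d=1$, then also $a=\tilde a$.*

*Proof.* Let $p=4$. By (S2), $f_1'f_2'$ vanishes on no interval. So the first line of (3) determines $m'$.

Let $p=8$. At each $t$, (S2) shows that one of the first two lines of (3) determines $h$. The third then determines $q$, and (2) applies.

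Let $d=1$. Both $a$ and $\tilde a$ have the sign of $f'$, so we may write $\tilde a=ae^b$. By (5), $\tilde c=ce^{-3b}$. Therefore $\tilde\zeta=\zeta+b'$ and $\tilde a^4\tilde c^2=Fa^4c^2$, where $F=e^{-2b}$.

*Step 1: $b$ is constant.* Suppose $b'\ne0$ on an interval. Formulas (9) and (10) hold in any parametrization of time, so use $b$ itself as time there. Then $\tilde\zeta=\zeta+1$ and $F'=-2F$.

The common monic cubic in (9) vanishes at $\zeta=0$ and $\zeta=-1$. Write it as $\zeta(\zeta+1)(\zeta+\mu)$, and put $\nu=1-\mu$. Then
$$\gamma=1+\mu,\qquad2\lambda=\mu,\qquad\tilde\gamma=-(1+\nu),\qquad2\tilde\lambda=\nu.$$

Now equate the two quartics (10). The leading coefficients give $Q=F\tilde Q$. Put $P=F(\tilde Q'+2\tilde\gamma\tilde Q)$. The coefficients of $1,\zeta,\zeta^2,\zeta^3$ give
$$\begin{aligned}
\tfrac34\mu^2&=(1+\tfrac32\nu)Q+P+3F(1+\tfrac12\nu)^2,\\
3\mu(1+\mu)&=(4+3\nu)Q+3P+6F(1+\nu)(1+\tfrac12\nu),\\
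\tfrac32\mu Q+3(1+\mu)^2&=(6+\tfrac32\nu)Q+3P+3F(1+\nu)^2,\\
Q'+2(1+\mu)Q&=4Q+P.
\end{aligned}$$
Subtracting the second equation from the third gives
$$Q=6(1+\mu)+6F(1+\nu).$$
Subtracting three times the first from the second then gives
$$\pi(\mu)=F\pi(\nu),\qquad\text{where }\pi(x)=11x^2+4x-4.$$

The polynomials $\pi(x)$ and $\pi(1-x)$ have no common zero, so $F=\pi(\mu)/\pi(\nu)$. Since $F$ is not constant, $\mu$ ranges over an interval. Differentiating $\log F$ gives
$$\mu'=-2\Big/\Big(\frac{\pi'(\mu)}{\pi(\mu)}+\frac{\pi'(\nu)}{\pi(\nu)}\Big).$$
Eliminate $P$ between the first and fourth equations, and substitute $Q'=6\mu'(1-F)-12F(1+\nu)$. The result is
$$8\mu'(1-F)+(4+8\mu+3\mu^2)-F(4+8\nu+3\nu^2)=0.$$
The left side is a rational function of $\mu$ that vanishes on an interval, so it vanishes identically. At $\mu=0$, however, the rational expressions give $F=-4/11$ and $\mu'=-22/15$. The left side then equals $-16+4+60/11\ne0$. This contradiction proves Step 1.

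*Step 2: $b=0$.* We now have $\tilde\zeta=\zeta$, and (9) gives $\tilde\lambda=\lambda$. If $p=12$, the constant term of (10) gives $\lambda^2=F\lambda^2$. By (S4), $b=0$.

If $p=16$, suppose that $\ell=e^{2b}\ne1$. We have $\tilde a^2=\ell a^2$ and $\tilde k=\ell^{-2}k$. By (5), equality of $T_4$ and equality of $T_5$ give, respectively,
$$\mathsf Dk=5k^2/\ell,\qquad\mathsf D^2k=42k^3/\ell^2.$$
The first identity implies $\mathsf D^2k=50k^3/\ell^2$. Since $k\ne0$, this contradicts the second.

Thus $a=\tilde a$ and $k=\tilde k$. Equations (4) and (2) give $m=\tilde m$. ∎

**Lemma 5.** *Let $p\in\{8,12\}$ and $\theta,\tilde\theta\in\Theta_p$. Using retained functions only, put*
$$\varepsilon=\sum_{j<J}\|\Delta T_j\|_{C^3}+\|\Delta T_J\|_*,\qquad\Xi=\|\Delta f\|_*+\|\Delta m\|_\infty+\|\Delta H\|_*.$$
*Here $H$ is restricted to the diagonal if $d=2$, and to $\Omega$ if $d=1$. Then $\Xi\le C\varepsilon$.*

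*Proof.* Let $p=8$. At each $t$, one of $|f_1'f_2'|$ and $|\det(f',f'')|$ is bounded below. So are $|f'|$, $h$ and $\tilde h$. Hence (3) gives the pointwise bound
$$|\Delta h|+|\Delta q|\le C\big(|\Delta f'|+|\Delta f''|+|\Delta T_2^{12}|+|\Delta T_3|\big).$$
Integrate, and use (2) and $H(t,t)=hm'^2$.

Let $p=12$. Since $\Xi$ is bounded, we may assume that $\varepsilon$ is small. By the Arzelà–Ascoli theorem and Lemma 4, we then have $\tilde a=ae^b$ with $\|b\|_{C^1}$ as small as we wish. By (S1) and (S4), there is an interval $I$ of fixed length at most $\ell_0$ on which
$$\lambda\ge1/(2L),\qquad1-\rho(s,t)\ge|s-t|^2/C.$$

The coefficients of the two cubics (9) differ by at most $C\varepsilon$. Evaluating both at $\tilde\zeta=0$ gives
$$|b'|\,|b'^2-\gamma b'+2\lambda|\le C\varepsilon.$$
Hence $|b'|\le C\varepsilon$ on $I$. Also $|\tilde c-ce^{-3b}|\le C\varepsilon$ by (5).

For $s,t\in I$, it follows that $a_t/a_s$ and the two coefficients in (7) differ between the models by at most $C\varepsilon$. Those coefficients have a common sign, and $\rho,\tilde\rho\ge1/2$. So (7) gives $|\Delta\rho|\le C\varepsilon$ on $I^2$.

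Now subtract the two versions of (8), with $s$ in the first third of $I$ and $t$ in the last third. There $\rho^2(1-\rho^2)^2$ is bounded below. Therefore $|b(t)|$ is at most $C\varepsilon$ plus a constant times the sum of the $|\Delta T_4|$ with arguments in $\{s,t\}$. Integrating over $s$ and $t$, and using $|b'|\le C\varepsilon$, we get $|b|\le C\varepsilon$ on $I$. Thus $|\Delta k|\le C\varepsilon$ on $I$.

By (5), the diagonal values satisfy
$$k'=f'\big\{\tfrac14T_4\,(3k/T_3)^{3/2}-5k^2\big\}.$$
Consequently $|\Delta k'|\le C(|\Delta k|+\varepsilon+|\Delta T_4|)$ on $[0,1]$. Gronwall's inequality gives $\|\Delta k\|_\infty\le C\varepsilon$.

Equations (4) and (2) now bound $\|\Delta m\|_{C^1}$, and (5) bounds $\|\Delta a\|_\infty$. Equation (7) bounds $\Delta\rho$ on $\Omega$. Since $H(t,t)=(am'/f')^2$, the lemma follows. ∎

**Proof of Theorem 2.** Put $\delta=\delta_0\min\{1,(N\sigma^p)^{-1/2}\}$. In each case we construct a pair with $\|\Delta m\|_\infty\ge\delta/C$ that satisfies Lemma 3 with $\eta=\delta\sigma^{p/2}$ and $M=8$. For small $\delta_0$ and $\sigma_0$, the pair lies in $\mathcal U$ and $N\eta^2\le1$. The theorem then follows from Lemma 3.

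For $p\le12$, take $\theta=\theta_0$, and set
$$\tilde m=\phi\circ m,\qquad\tilde\tau=\tau\circ\phi^{-1},$$
where $\phi=\mathrm{Id}+O(\delta)$ fixes $0$ and $1$. Then $\tilde f=f$, so Lemma 1 allows $\eta_1=\delta\sigma^2$. It also gives $\Delta\kappa_j=O(\delta\sigma^{2j-2})$, which improves to $O(\delta\sigma^{2j})$ when $\Delta T_j=0$.

*Case $p=4$.* Take $\phi=\mathrm{Id}+\delta\psi$, with a nonzero $\psi\in C_c^\infty(0,1)$, and $\tilde W=W$.

*Case $p=8$.* Take the same $\phi$, and $\tilde W=\phi'(m)W$. Then $\tilde\tau'(\tilde m)\tilde W=\tau'(m)W$, so $\Delta T_2=0$.

*Case $p=12$.* On $[0,1]$, take
$$\phi(u)=\int_0^u|\tau'|^\delta\Big/\int_0^1|\tau'|^\delta,$$
and extend $\phi-\mathrm{Id}$ by $\mathcal E$. Since $\log|\tau'|$ is not constant, $\|\Delta m\|_\infty\ge\delta/C$. Since $k=\mathsf D\log|\tau'(m)|$, we have $\tilde k=(1-\delta)k$.

Take $\tilde W=(1-\delta)^{-1/4}\phi'(m)W$, so that $\tilde T_2=(1-\delta)^{-1/2}T_2$. The function $T_3(s,t,u)$ is the sum of $k(s)T_2(s,t)T_2(s,u)$ and its two cyclic permutations. Hence $\Delta T_3=0$.

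*Case $p=16$.* Put $\alpha_0=5/6$. For $(\alpha,v,z)$ near $(\alpha_0,1,1)$, let $g(t)=(1+t)^{\alpha_0/\alpha}$ and $\ell=g(1)-1$. Define
$$m=\frac{g-1}{\ell},\qquad W=\frac{vgZ}{\ell},\qquad\tau(u)=z(1+\ell u)^\alpha\chi(1+\ell u).$$
When $\sigma|Z|\le1/4$,
$$X(t)=(1+t)^{\alpha_0}\,z(1+\sigma vZ)^\alpha.$$
The dependence on $t$ is thus the same for the whole family. For $j\le4$, Lemma 1 gives
$$\kappa_j=\sigma^{2j-2}\,\Phi_j(\alpha,v,z,\sigma^2)\prod_{i=1}^j(1+t_i)^{\alpha_0}+\sigma^8R_{j,4},$$
where the $\Phi_j$ are polynomials. At $\sigma=0$,
$$\Phi_1=z,\qquad\Phi_3=3z^3v^4\alpha^3(\alpha-1),\qquad\Phi_4=4z^4v^6\alpha^4(\alpha-1)(4\alpha-5).$$

Impose $\Phi_1=1$ and $\Phi_3=3\alpha_0^3(\alpha_0-1)$. By the implicit function theorem, these equations determine $(v,z)$ smoothly in terms of $(\alpha,\sigma^2)$. Let $\Psi_\sigma(\alpha)$ be the resulting value of $\Phi_4$. Then $\Psi_0$ is a positive multiple of
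$$\frac{5-4\alpha}{\sqrt{\alpha(1-\alpha)}},\qquad\text{whose derivative is}\qquad\frac{3\alpha-5/2}{\{\alpha(1-\alpha)\}^{3/2}}.$$
So $\Psi_0$ has a nondegenerate minimum at $5/6$. For small $\sigma$, the function $\Psi_\sigma$ is strictly convex on a fixed neighbourhood of $5/6$, with a minimizer $\alpha_\sigma\to5/6$.

The function $\Psi_\sigma(\alpha+\delta)-\Psi_\sigma(\alpha)$ changes sign on $[\alpha_\sigma-\delta,\alpha_\sigma]$. Choose $\alpha$ where it vanishes, and let $\theta,\tilde\theta$ correspond to $\alpha$ and $\alpha+\delta$.

These parameters share $\Phi_1$, $\Phi_3$ and $\Phi_4$. By Lemma 1, $\Delta\kappa_j=O(\delta\sigma^8)$ for every $j\ne2$, so we may take $\eta_1=\eta$. Finally, $q=(\alpha_0/\alpha-1)/(1+t)$. Hence $\partial_\alpha m\not\equiv0$ at $\alpha_0$, which gives $\|\Delta m\|_\infty\ge\delta/C$. ∎

**Proof of Corollary 1.** Use the pair from the case $p=8$, and give the controls the parameter $(\tau,\tilde m,H)$. After the correction in Lemma 3,
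$$\tilde\tau-\tau=-\delta\psi\tau'+O(\delta^2+\delta\sigma^2).$$
Since $\tau'\ne0$ on $[0,1]$, both separations hold. The testing bound follows from Pinsker's inequality. ∎

**Proof of Theorem 3.** Necessity follows from Theorem 2.

For sufficiency, note that the observations have bounded moments of every order. Each sample cumulant therefore has mean absolute error at most $CN^{-1/2}$. The retained cumulants are uniformly Lipschitz in time, because $X$ is bounded and $\mathrm E|X(s)-X(t)|\le C|s-t|$. Since $n\ge\sqrt N$, the triangle inequality gives
$$\mathrm E\,D(\hat\theta,\theta)\le CN^{-1/2}.\tag{11}$$

Take $\tilde\theta=\hat\theta$. Lemma 1 with $M=j$ gives $\|\Delta T_j\|_*\le\sigma^{-p/2}D+C\sigma^2$ for every retained function. This bound tends to zero in mean, uniformly over the class.

The closure in Lemma 4 is compact, and the $T_j$ are continuous on it. Hence $\|\Delta m\|_\infty\to0$ uniformly as $\sum_j\|\Delta T_j\|_*\to0$. The loss is at most one, so the risk tends to zero. ∎

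**Proof of Theorem 4.** Only the upper bound remains. On an interval or on $\Omega$, the interpolation inequality of Nirenberg (1959) gives
$$\|u\|_{C^l}\le C\big(x^{-l-2}\|u\|_{L^1}+x^{l'-l}\|u\|_{C^{l'}}\big),\qquad0<x\le1,\quad l'>l.$$
Put $B=(A+1)/2$, and fix $M\ge4$ with $2M-6\ge B$. Choose $x^{l+2}=\sigma^{1/2}$. If $\beta$ is large enough, then for $l\le2M$ and $u$ bounded in $C^{\beta-3}$,
$$\|u\|_{C^l}\le C(\sigma^{-1/2}\|u\|_*+\sigma^B).\tag{12}$$

We have $\tau^{(l)}(m)=\{(1/m')\,d/dt\}^lf$. Applying (12) to $\Delta f$, $\Delta m$ and $\Delta H$ therefore gives $|\Delta P_{j,i}|\le C(\sigma^{-1/2}\Xi+\sigma^B)$ at retained arguments. By Lemma 1,
$$\|\Delta T_j\|_*\le\sigma^{2-2j}D+C\sigma^{3/2}\Xi+C\sigma^B\qquad(j\le J).$$

For $j<J$, apply (12) again with $l=3$. The extra factor $\sigma^{-1/2}$ is harmless, since $\sigma^{3/2-2j}\le\sigma^{-p/2}$ for these $j$. No derivative of $\Delta T_J$ is needed in Lemma 5, which gives
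$$\Xi\le C\big(\sigma^{-p/2}D+\sigma\Xi+\sigma^{A/2}\big).$$
For small $\sigma$, the middle term can be absorbed on the left. Now use (11) and $\sigma^{A/2}\le N^{-1/2}$. ∎

**Proof of Theorem 5.** Put $y(t)=\sqrt{1+t}$ and $G=1+\sigma Z$. For small $\delta$ of either sign, define
$$\Gamma_\delta=y^2G-\delta y^4(2G+\sigma^2),\qquad X_\delta=\big(\Gamma_\delta^{1/2}+\delta\,\Gamma_\delta^{3/2}\big)\chi(\Gamma_\delta).$$
The process $\Gamma_\delta$ is Gaussian. Rescale it affinely so that its mean runs from $0$ to $1$, and absorb the rescaling into the template. This writes $X_\delta$ in the form (1). The parameter $\theta_\delta$ is smooth in $\delta$ and equals $\theta^{[1/2]}$ at $\delta=0$. With $\bar\delta=(2+\sigma^2)\delta$,
$$m_\delta(t)=t+\frac{\bar\delta\,t(1-t)}{1-3\bar\delta}.$$

Let $\zeta=\zeta(G)=G^{1/2}\chi(G)$. On the event $\sigma|Z|\le1/4$,
$$X_0=y\zeta,\qquad\partial_\delta X_\delta|_{\delta=0}=y^3\{(G-1)\zeta-\sigma^2\zeta'\},\qquad\zeta\zeta'=\tfrac12.$$
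The complement has probability at most $2e^{-1/(32\sigma^2)}$. Write $\approx$ for equality up to $O(\sigma^M)$ for every $M$. Gaussian integration by parts gives
$$\mathrm E\big[\{(G-1)\zeta-\sigma^2\zeta'\}\zeta^{j-1}\big]=\sigma^2(j-1)\,\mathrm E[\zeta^{j-1}\zeta']\approx\tfrac12\sigma^2(j-1)\,\mathrm E\zeta^{j-2},$$
where the right side is zero for $j=1$. Put $K(s,t)=\frac12\sigma^2\{y(s)^3y(t)+y(s)y(t)^3\}$. Then
$$\partial_\delta\,\mathrm E\prod_{i=1}^jX_\delta(t_i)\Big|_{\delta=0}\approx\sum_{u<v}K(t_u,t_v)\ \mathrm E\prod_{i\ne u,v}X_0(t_i).$$

By the moment–cumulant formula, these are the derivatives obtained when $\kappa_2$ moves with velocity $K$ and all other cumulants stay fixed. Induction on $j$ therefore gives $\partial_\delta\kappa_j|_{\delta=0}\approx0$ for $j\ne2$.

Lemma 1 gives $\partial_\delta^3\kappa_j=O(\sigma^{2j-2})$. When we compare $\theta_\delta$ with $\theta_{-\delta}$, the second-order terms cancel. Hence, for every fixed $M$,
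$$\Delta\kappa_j=O(\delta^3\sigma^{2j-2}+\delta\sigma^M)\qquad(j\ne2).$$

Take $\delta=\delta_0\min\{1,(N\sigma^8)^{-1/6}\}$ and $M>4+A/3$. Since $N\le\sigma^{-A}$, we have $\delta\sigma^M\le\delta^3\sigma^4$ for small $\sigma$. Lemma 3 applies with $\eta_1=\delta^3$ and $\eta=\delta^3\sigma^4$. For small $\delta_0$, the pair lies in $\mathcal U$, $N\eta^2\le1$ and $\|m_\delta-m_{-\delta}\|_\infty\ge\delta/C$. The theorem follows. ∎
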